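# Can a Point Beat Its Cell? Gradient Direction Recovery at Rate $n^{-3/2}$ under Even Nuisance

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $n$ random antipodal query pairs confines the gradient direction of an objective to a cell of consistent directions. The known one-round gain over within-pair signs bounds this entire cell, and it requires the variation of the unknown even nuisance to vanish with the target error. We ask whether one well-chosen direction can be much more accurate than its cell, and show that it can. For any $C^2$ even nuisance and almost every Hessian, the *Mirror*, *Reverse*, and *Full* cells of Pan, Xia, and Chan all have radius $n^{-1+o(1)}$. Yet a polynomial-time decoder attains error at most $n^{-3/2+o(1)}$ from the same ranking. It treats cycles of query pairs as noisy linear measurements and averages them. On a regularity class that allows anisotropic curvature comparable to the gradient, it reaches angle $\varepsilon$ in dimension $d$ with $\widetilde O(d+d^{1/3}\varepsilon^{-2/3})$ evaluations. The previous guarantee on this class was $\widetilde O(d/\varepsilon)$. A matching lower bound shows that no decoder of uniform antipodal queries does better, up to logarithmic factors.

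## 1 Introduction

Comparison-based optimizers often estimate a gradient direction from one ranked batch. Pan, Xia, and Chan (2026) study this task for a linear function plus an unknown even nuisance, queried at opposite points of a sphere of radius $a$. They organize the ranking into three nested cells of candidate directions, called *Mirror*, *Reverse*, and *Full*.

Their analysis covers two extremes. If the relative shell variation satisfies $\tau_a\le c\varepsilon/\sqrt d$, then $\widetilde O(d+\sqrt{d/\varepsilon})$ evaluations place the whole Reverse cell within angle $\varepsilon$ of the truth. If curvature is unbounded, one round costs $\Theta(d/\varepsilon)$, as it does for signs. A fixed anisotropic objective at a fixed radius leaves the first regime as $\varepsilon\to0$. Only the sign rate is then guaranteed.

We ask whether the size of the cell is the right measure of what such a ranking reveals. For signs, and for rankings of linear functions, the bounds of Pan et al. show that every consistent direction is nearly minimax optimal. This fails under a generic even nuisance. The unknown offsets can absorb errors of order $1/n$, so the cell stays wide. However, the ranking contains about $n$ separate measurements of that precision, and their errors average out.

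We make three contributions.

1. We give a cycle decoder with error $\widetilde O(\sqrt d\,n^{-3/2})$. It needs no model or bound for the nuisance (Theorem 2).
2. We prove a lower bound of order $\sqrt{d/(n^3\log n)}$ for all decoders of the same batch (Theorem 3).
3. We show that all three cells generically have radius $n^{-1+o(1)}$. The choice among consistent directions therefore matters by a factor of at least $n^{1/2-o(1)}$ (Theorem 4 and Corollary 5).

## 2 Problem Setup and Cycle Measurements

### 2.1 A Three-Pair Example

Let $f(x)=b+g^\top x+E(x)$ with $E$ even, so that $f(x)-f(-x)=2g^\top x$. Suppose the ranking shows three near coincidences,
$$f(-x_1)\approx f(-x_3),\qquad f(x_1)\approx f(-x_2),\qquad f(x_2)\approx f(x_3).$$
Then $g^\top(x_1+x_2-x_3)\approx0$, whatever the values of $E$. The ranking fixes the sign of the error when all three discrepancies point the same way around the cycle. Otherwise this cycle imposes no inequality on $g$, but it is still an accurate linear measurement.

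### 2.2 Objective, Ranking, and Cells

Throughout, $d\ge3$, $g\ne0$, $u=g/\|g\|$, and $E$ is even and differentiable with $E(0)=0$. The *uniform design* draws independent uniform $W_1,\dots,W_n\in\mathbb S^{d-1}$. A decoder sees these vectors and the ranking of the $N=2n$ values $f(\pm aW_i)$.

We work on the sphere $S$ of radius $\sqrt d$. For $X=\sqrt d\,W$, put
$$s=u^\top X,\qquad e=\frac{\sqrt d\,E(aW)}{a\|g\|},\qquad Y_\pm=e\pm s.$$
The observed ranking is that of the scores $Y_{i,\pm}$. The relative shell variation is $\tau_a=(\max e-\min e)/\sqrt d$.

The Full cell $\mathcal C$ contains each unit $v$ for which some offsets $z_i$ make the numbers $z_i\pm v^\top X_i$ weakly agree with the ranking. Give each observed relation $Y_{i,\sigma}\le Y_{j,\sigma'}$ an edge $j\to i$ of weight $\sigma'v^\top X_j-\sigma v^\top X_i$. Then $v\in\mathcal C$ exactly when no directed cycle has negative weight (Pan et al., 2026, Section 2.4). Checking only loops gives $\mathcal C_{\rm mirror}$, and adding two-edge cycles gives $\mathcal C_{\rm rev}$. We write $\mathcal B(u,\varepsilon)$ for the cap of angular radius $\varepsilon$ about $u$.

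### 2.3 Regular Instances

Let $\nabla$, $\nabla^2$, and $\Delta$ be the gradient, Hessian, and Laplacian on $S$. The Gram determinant
$$J=\|\nabla s\|^2\|\nabla e\|^2-\langle\nabla s,\nabla e\rangle^2$$
measures how freely the offset varies when the linear signal is held fixed.

**Definition 1 (Regularity).** For $A\ge1$, an instance is *$A$-regular* if $e$ is $C^2$ and, for uniform $X\in S$,

- **(R1)** $\|\nabla e\|\le A$ and $\|\nabla^2e\|_{\rm op}\le A$ everywhere, and $\mathbb E\exp(|\Delta e|/A)\le2$;
- **(R2)** $\mathbb E[J\mid s=0]\ge1/A$;
- **(R3)** $\mathbb P(\sqrt J\le t)\le At\log^2(3/t)$ for $0<t\le1$.

Condition (R1) bounds the nuisance, (R2) makes it vary along the equator, and (R3) limits the critical set of $(s,e)$. None depends on the target accuracy.

To measure cells we also use the *collision function*
$$\chi(\eta)=\mathbb E\exp\!\big(-(|Y_+-Y'_+|+|Y_--Y'_-|)/\eta\big),$$
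where $Y'$ is an independent copy of $Y$.

**Proposition 1 (Quadratic and generic instances).**

*(i) Let $E(x)=x^\top Hx/2$ and $M=aH/(2\|g\|)$. Let $M_0$ be the traceless part of the compression of $M$ to $u^\perp$, and set $\beta=\|M_0\|_F/\sqrt d$. If $\tau_a\le B$ and $\beta\ge1/B$, the instance is $A$-regular with $A$ depending only on $B$.*

*(ii) Fix $d,a,g$ and any even $C^2$ function $E_0$ with $E_0(0)=0$. For Lebesgue-almost every symmetric $H$, there is a finite $A$ such that the instance with $E(x)=E_0(x)+x^\top Hx/2$ is $A$-regular and satisfies $\chi(\eta)\le A\eta^2\log^3(3/\eta)$ for $0<\eta\le1$.*

Part (i) is free of dimension. For example, it covers the rank-$d/2$ test family of Pan et al. at shell variation one, with an absolute $A$ for all even $d\ge4$.

### 2.4 The Cycle Decoder

Set $L=\log n$ and $K=\lceil n/L^2\rceil$.

1. **Bin.** Use $Y_{1,+},\dots,Y_{K,+}$ as landmarks that cut the line into bins. Retain each bin with at least $K/L$ landmarks on both sides. The ranking reveals the bin of every other score.
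2. **Connect.** For each $i>K$ with both scores in retained bins, draw an edge from the bin of $Y_{i,-}$ to the bin of $Y_{i,+}$.
3. **Decompose.** Using only this multigraph and ignoring directions, split all but $2K$ of its edges into edge-disjoint cycles of length $O(L)$.
4. **Average.** Traverse each cycle $\Gamma$, setting $\omega_i=1$ on forward edges and $\omega_i=-1$ on backward edges. Form
$$Z_\Gamma=\sum_{i\in\Gamma}\omega_iX_i,\qquad T=\sum_\Gamma Z_\Gamma Z_\Gamma^\top .$$
Return a unit eigenvector $\widehat u$ for the smallest eigenvalue of $T$. Choose its sign to have nonnegative inner product with $\sum_i\operatorname{sign}(Y_{i,+}-Y_{i,-})X_i$.

Step 3 is the elementary short cycle decomposition (Chu et al., 2018). Remove loops and parallel pairs as cycles, and discard vertices of degree at most two together with their edges. If a graph remains, its minimum degree is at least three, so breadth-first search finds a cycle of length $O(\log K)$. Remove that cycle and repeat.

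## 3 When Points Beat Cells

### 3.1 Recovery below the Cell Radius

**Theorem 2 (Cycle averaging).** *For every $A$ there is a constant $C_A$ with the following property. If $n,d\ge3$, $n\ge C_Ad\log^3n$, and the instance is $A$-regular, then with probability at least $9/10$,*
$$\operatorname{angle}(\widehat u,u)\le C_A\frac{\sqrt d\,\log^{10}n}{n^{3/2}}.$$

Thus $\widetilde O(d+d^{1/3}\varepsilon^{-2/3})$ endpoints suffice. At $\varepsilon=1/d$ this is $\widetilde O(d)$, whereas signs need $\Omega(d^2)$. The earlier ranking guarantee reaches this budget only when $\tau_a=O(d^{-3/2})$. Theorem 2 allows $\tau_a$ of constant order.

The estimate can also be made consistent. The cone generated by $\mathcal C$ is closed and convex and contains $u$. Projecting $\widehat u$ onto it and normalizing therefore at most doubles the Euclidean error.

**Why the exponent is $3/2$.** Up to logarithms, bins have width $1/n$ and there are $n$ disjoint cycles. Bin locations cancel around a cycle, so $u^\top Z_\Gamma$ has size $1/n$. Averaging gains a further factor $\sqrt{d/n}$.

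The difficulty is that each offset is a deterministic function of its query. Measurement errors could correlate with $Z_\Gamma$, or the vectors $Z_\Gamma$ could miss a direction other than $u$. Two integrations by parts on the sphere rule out both failures (Appendix B.1).

### 3.2 Limits for Every Decoder

**Theorem 3 (Matching lower bound).** *There are absolute constants $A_0,c>0$ such that, for $n\ge d\ge8$, every possibly randomized decoder $\widetilde u$ of the uniform design has an $A_0$-regular instance on which*
$$\mathbb P\Big\{\operatorname{angle}(\widetilde u,u)\ge c\sqrt{d/(n^3\log n)}\Big\}\ge1/3 .$$
*Moreover, for $d\ge8$, attaining error at most $1/10$ with probability $3/4$ on all $A_0$-regular instances requires at least $cd$ pairs.*

The hard instances add smooth random bumps of height $1/n$ to a known quadratic. Moving one projection $s_i$ by $\delta$ then changes the ranking law by about $(n\delta)^2$ in squared Hellinger distance. Random signs in the design make these changes add over the $n$ pairs, for a total of about $n^3\delta^2$.

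**Table 1.** One-round endpoint counts for the uniform design at success probability $3/4$, with $d\ge8$, $\varepsilon\le1/10$, and fixed $A\ge A_0$. The third row follows from the earlier sign bound because signs do not depend on $E$.

| Instances | Output | Endpoints | Reference |
|---|---|---|---|
| $\tau_a\le c\varepsilon/\sqrt d$ | Whole Reverse cell | $\widetilde\Theta(d+\sqrt{d/\varepsilon})$ | Pan et al. |
| Any even nuisance | Whole Mirror cell | $\widetilde O(d/\varepsilon)$ | Pan et al. |
| $A$-regular | Point from signs | $\Omega(d/\varepsilon)$ | Pan et al. |
| $A$-regular | Point from the ranking | $\widetilde\Theta(d+d^{1/3}\varepsilon^{-2/3})$ | Theorems 2 and 3 |

### 3.3 The Cells Remain Wide

**Theorem 4 (An inner cap for Full).** *There is an absolute $c>0$ such that the following holds for every even nuisance. If $n\eta\le c$ and $n^2\chi(\eta)\le c$, then $\mathcal B(u,\eta/(2\sqrt d))\subseteq\mathcal C$ with probability at least $9/10$.*

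**Corollary 5 (Generic separation).** *In the setting of Proposition 1(ii), for almost every $H$ there are $c,C>0$ such that, for all large $n$, with probability at least $3/4$,*
$$\mathcal B\Big(u,\frac{c}{n\log^{3/2}n}\Big)\subseteq\mathcal C\subseteq\mathcal C_{\rm rev}\subseteq\mathcal C_{\rm mirror}\subseteq\mathcal B\Big(u,\frac{C\log n}{n}\Big),
\qquad
\operatorname{angle}(\widehat u,u)\le\frac{C\log^{10}n}{n^{3/2}}.$$

On a generic fixed instance, then, enforcing every ranking inequality improves the cell radius over signs by at most logarithmic factors. Choosing the point well improves the exponent.

## 4 Evidence from Published Experiments

We ran no new experiments. Pan et al. (2026, Appendix G.2) tabulate the mean squared angular error of their Full analytic center on quadratics with shell variation $\lambda$. Doubling the budget should divide this error by $16$, $8$, or $4$ when the angular rate is $n^{-2}$, $n^{-3/2}$, or $n^{-1}$. Their last doubling, from $N=16d$ to $N=32d$, gives the ratios below. We omit $d=3$, where they use a different selector.

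| $d$ | $\lambda=0$ | $\lambda=1$ | $\lambda=10^4$ |
|---|---|---|---|
| 8 | 17.7 | 9.0 | 3.4 |
| 20 | 15.1 | 10.6 | 4.3 |

The middle column is compatible with an intermediate exponent. These budgets are small and the decoder differs from ours, so the comparison is only suggestive.

## 5 Related Work

**Ordinal direction recovery.** The model, the three cells, and the cancellation of offsets around cycles are due to Pan et al. (2026), the closest earlier work. Nguyen, Goyal, and Varshney (2011) study consistent reconstruction from ranked linear measurements without nuisance, and observe mean squared error of order $n^{-4}$. Sequential comparisons can achieve logarithmic dependence on $1/\varepsilon$ (Scheinberg and Xiong, 2026), at the price of many feedback rounds.

**Fixed effects and cycles.** Pair offsets act as fixed effects in a two-period transformation model. For the noisy version of that model, Abrevaya (1999) gives a root-$n$ rank estimator. Halkiewicz (2026) uses edge-disjoint cycles to cancel two-way fixed effects when outcomes are numerical. Binning a response and solving an eigenproblem goes back to sliced inverse regression (Li, 1991). Our decoder combines these last two ideas on a graph built from ranks alone.

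**Proof techniques.** Integration by parts against a regularized Gram determinant is a method from Malliavin calculus; see Bogachev, Kosov, and Zelenov (2018). Our lower bound combines Assouad's (1983) method with Enflo's (1969) cube inequality. Hilbert-space inequalities of this kind were applied to Hellinger distance by Jayram (2009).

## 6 Discussion and Limitations

An enclosing cap certifies every consistent direction. Corollary 5 shows that even the smallest such cap can overstate the attainable error by nearly $\sqrt n$. Comparisons of cell sizes should therefore be kept separate from comparisons of decoders.

**Limitations.** We have not optimized the logarithms or the dependence on $A$, and we make no claim about small budgets. Theorem 3 concerns the uniform design and the whole regular class. Other designs, or prior knowledge that the nuisance is quadratic, may permit faster recovery. We do not know whether (R2) and (R3) can be removed, or whether the analytic center attains the rate of Theorem 2.

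## 7 Conclusion

Rankings keep a polynomial advantage over signs when a regular even nuisance stays fixed and the target error tends to zero. The optimal cost for uniform antipodal queries is $\widetilde\Theta(d+d^{1/3}\varepsilon^{-2/3})$. Averaging over cycles attains it, while consistency alone does not.

# Appendix

## Appendix Guide

Appendices A–D prove the results in the order stated. They use the following standard facts.

- **(F1)** For unit $w$, the variable $w^\top X$ has variance one and fourth moment at most three. Its density is bounded above, and bounded below on $[-1,1]$, by positive absolute constants. If $w\perp u$, then $\mathbb P(|w^\top X|\le x\mid s=0)\le Cx$.
- **(F2)** The sphere $S$ has Ricci curvature at least $1/3$. Hence the $t$-neighborhood of a set of probability $p$ has probability at least $\Phi(\Phi^{-1}(p)+t/\sqrt3)$, where $\Phi$ is the normal distribution function (Bakry and Ledoux, 1996). In particular, centered 1-Lipschitz functions are sub-Gaussian with an absolute constant.
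- **(F3)** If $\varphi$ is 1-Lipschitz on $S$, then $|\mathbb E[\varphi\mid s]-\mathbb E[\varphi\mid s=0]|\le2|s|$. This follows by sliding points along meridians.
- **(F4)** Suppose independent positive semidefinite $p\times p$ matrices have norms at most $R$, and their sum has mean $\succeq\mu I$. Then the sum is $\succeq\mu I/2$ except with probability $p\exp(-\mu/(8R))$ (Tropp, 2012, Theorem 1.1).

We also have $\|\nabla s\|^2=1-s^2/d$ and $\nabla^2s=-(s/d)I$. For any unit vector $\nu$ orthogonal to $u$ and $W$,
$$\sqrt J=\|\nabla s\wedge\nabla e\|=\|u\wedge W\wedge\nabla e\|\ge\|\nabla s\|\,|\langle\nu,\nabla e\rangle|.\tag{1}$$
Finally, if $\varphi$ has Euclidean derivatives $D\varphi$ and $D^2\varphi$, its Hessian on $S$ is the restriction of $D^2\varphi-d^{-1}\langle X,D\varphi\rangle I$ to the tangent space.

## A Regularity of Quadratic and Generic Instances

### A.1 Proof of Proposition 1(i)

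Constants depend only on $B$. Here $e=X^\top MX/\sqrt d$ and $\tau_a=\lambda_{\max}(M)-\lambda_{\min}(M)$. Adding a multiple of $I$ shifts $e$ by a constant, so assume $\operatorname{tr}M=0$ and $\|M\|\le B$.

Then $\|\nabla e\|\le2B$, $\|\nabla^2e\|\le4B/\sqrt d$, and $\Delta e=-2e$. Since $e$ is centered, (F2) gives (R1).

On the equator, $J=4(\|M_0W\|^2-(W^\top M_0W)^2)$. Its mean is $4\|M_0\|_F^2/(d+1)\ge3\beta^2$, which gives (R2).

For (R3), note that $\sqrt J=2\|u\wedge W\wedge MW\|$ is at most $2B$ and is $(4B/\sqrt d)$-Lipschitz on $S$. By (R2) and (F3), $\mathbb E\sqrt J\ge c$ for large $d$. So (F2) gives
$$\mathbb P(\sqrt J\le c')\le C\exp(-c'd)$$
for some $c'>0$. Enlarging $C$ makes this valid for every $d$. This proves (R3) for $t\ge\exp(-c'd)$.

For smaller $t$ we have $d\le C\log(1/t)$. Write $W=G/\|G\|$ with $G$ standard Gaussian. Then $\|G\|^2\le C\log(3/t)$ except with probability $t$.

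Let $w_1,w_2$ be eigenvectors of $M_0$ for its extreme eigenvalues $\lambda_1,\lambda_2$. Since $M_0$ is traceless, $|\lambda_2-\lambda_1|\ge\beta$. Let $G_0,G_1,G_2$ be the coordinates of $G$ along $u,w_1,w_2$, and put $b_j=w_j^\top Mu$. The $u\wedge w_1\wedge w_2$ coordinate gives
$$\tfrac12\|G\|^2\sqrt J\ge|G_1\Xi-b_1G_0G_2|,\qquad \Xi=(\lambda_2-\lambda_1)G_2+b_2G_0 .$$
The Gaussian $\Xi$ has standard deviation at least $\beta$. Conditioning on $G_0,G_2$ shows that the right side is at most $x$ with probability at most
$$\mathbb E\min(1,x/|\Xi|)\le Cx\log(3+1/x).$$
Taking $x=Ct\log(3/t)$ proves (R3). ∎

### A.2 Proof of Proposition 1(ii)

Constants may depend on $d,a,g$. It suffices to argue almost surely for $H$ with density proportional to $\exp(-\|H\|_F^2/2)$.

Compactness gives (R1). Condition (R2) holds for some $A$ unless $e$ is constant on the equator, and that confines $H$ to a proper affine subspace.

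For fixed $W$, the variable $\langle\nu,\nabla e\rangle$ in (1) is Gaussian with a fixed positive variance. Therefore
$$\mathbb E_H\mathbb P_X(\sqrt J\le t)\le Ct\,\mathbb E\|\nabla s\|^{-1}\le Ct.$$
It follows that $\sum_{k\ge1}k^{-2}2^k\,\mathbb P_X(\sqrt J\le2^{-k})$ is almost surely finite. This gives (R3).

Next, $\chi(\eta)\le\mathbb E\exp(-(|s-s'|+|e-e'|)/\eta)$. Given $W,W'$, the difference $e-e'$ is Gaussian with standard deviation proportional to $\sin\operatorname{angle}(W,W')$.

Let $\vartheta$ be the angle between the projections of $W$ and $W'$ on $u^\perp$. The distance from $W$ to $\operatorname{span}(u,W')$ is $\|\nabla s\|\sin\vartheta$, which is therefore a lower bound for that sine. Since $s,s',\vartheta$ are independent,
$$\mathbb E_H\chi(\eta)\le C\,\mathbb E\frac{\exp(-|s-s'|/\eta)}{\|\nabla s\|}\cdot\mathbb E\min\Big(1,\frac{\eta}{\sin\vartheta}\Big)\le C\eta^2\log(3/\eta).$$
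So $\sum_{k\ge1}k^{-3}4^k\chi(2^{-k})$ is almost surely finite. Monotonicity of $\chi$ completes the proof. ∎

## B Proof of Recovery by Cycle Averaging

Constants in this appendix depend only on $A$.

### B.1 Two Estimates from Integration by Parts

Define the $C^1$ tangent fields
$$V_s=\|\nabla e\|^2\nabla s-\langle\nabla s,\nabla e\rangle\nabla e,\qquad
V_e=\|\nabla s\|^2\nabla e-\langle\nabla s,\nabla e\rangle\nabla s,$$
and $V_\pm=(V_e\pm V_s)/2$. Let $(y,y',V)$ be one of
$$(s,e,V_s),\qquad(Y_+,Y_-,V_+),\qquad(Y_-,Y_+,V_-).$$
In each case $\langle V,\nabla y\rangle=J$ and $\langle V,\nabla y'\rangle=0$.

Put $D=1+|s|+|\Delta e|$, which has exponential tails by (R1) and (F2). We have $\|V_s\|^2=\|\nabla e\|^2J$ and $\|V_e\|^2=\|\nabla s\|^2J$. The product rule and (R1) then give
$$J\le A^2,\qquad\|V\|\le A\sqrt J,\qquad\|\nabla J\|\le4A\sqrt J,\qquad|\operatorname{div}V|\le CD.\tag{2}$$

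Let $k$ be a bounded Borel function on $\mathbb R^2$ with bounded support, and let $\psi(y,y')=\int_{-\infty}^yk(x,y')\,dx$. For every $C^1$ function $\varphi$ on $S$,
$$\mathbb E[\varphi J\,k(y,y')]=-\mathbb E[\psi(y,y')\operatorname{div}(\varphi V)].\tag{3}$$
For smooth $k$ this is the divergence theorem. By (R3), $J>0$ almost surely, so $(y,y')$ has a density. Mollification and dominated convergence then give the general case. For vector-valued $\varphi$ we apply (3) coordinatewise.

For intervals $I,I'$ with midpoints $t_I,t_{I'}$, call the event $Q=\{Y_+\in I,\ Y_-\in I'\}$ a *box*. On this event define the residual
$$r=s-(t_I-t_{I'})/2.$$

**Lemma 6 (Residuals are nearly centered).** *For finitely many disjoint intervals of length at most $h\le1/2$, summing over all their boxes gives*
$$\sum_Q\big(|\mathbb E[r\mathbf 1_Q]|+\|\mathbb E[Wr\mathbf 1_Q]\|\big)\le Ch^{3/2}\log^3(1/h).$$

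*Proof.* We have $2r=(Y_+-t_I)-(Y_--t_{I'})$. We treat the first term using $V_+$. The second is handled in the same way using $V_-$.

Let $k_Q(y,y')=(y-t_I)\mathbf 1_I(y)\mathbf 1_{I'}(y')$. Because $t_I$ is the midpoint, its primitive $\psi_Q$ vanishes outside $I\times I'$. Also $|\psi_Q|\le h^2$.

Take $\varphi=1$ or $\varphi=W$, and write
$$\varphi=\frac{\varphi J}{J+h}+\frac{\varphi h}{J+h}.$$
Apply (3) to the first part. The boxes are disjoint, so
$$\sum_Q\|\mathbb E[\varphi k_Q]\|\le h^2\,\mathbb E\Big\|\operatorname{div}\frac{\varphi V_+}{J+h}\Big\|+h^2\,\mathbb E\frac1{J+h}\le Ch^2\,\mathbb E\frac D{J+h}.$$
The last step uses (2), in particular $|\langle V_+,\nabla J\rangle|\le4A^2J$. By (R3),
$$\mathbb E\frac1{J+h}=\int_0^\infty\frac{2t\,\mathbb P(\sqrt J\le t)}{(t^2+h)^2}\,dt\le Ch^{-1/2}\log^2(1/h).$$
Finally, $\mathbb E[D\mathbf 1\{D>C\log(1/h)\}]\le h$ for large $C$. Hence $\mathbb E[D/(J+h)]\le Ch^{-1/2}\log^3(1/h)$. ∎

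**Lemma 7 (Scores leave transverse variance).** *There is $\gamma>0$, depending only on $A$, such that $\mathbb E\operatorname{Var}(w^\top X\mid s,e)\ge\gamma$ for every unit $w\perp u$.*

*Proof.* Put $\xi=\tanh(w^\top X)$ and $m(s,e)=\mathbb E[\xi\mid s,e]$. Since $\tanh$ is 1-Lipschitz, it suffices to bound $\|\xi-m\|_{L^2}$ from below.

The map $X\mapsto-X$ sends $(s,e,\xi)$ to $(-s,e,-\xi)$. We may therefore take $m$ odd in $s$, bounded by one, and of bounded support. For $0<t\le1$, the primitive of $k=m\mathbf 1\{|s|\le t\}$ then vanishes for $|s|>t$ and is bounded by $t$. By (2), (3), and Cauchy–Schwarz,
$$|\mathbb E[J\xi m\mathbf 1\{|s|\le t\}]|\le Ct\,\mathbb E[D\mathbf 1\{|s|\le t\}]\le Ct^{3/2}.$$

On the other hand, (R2) and (F1) give, for a small constant $x$,
$$\mathbb E[J\xi^2\mid s=0]\ge\tanh^2(x)\,(1/A-CA^2x)\ge c.$$
The function $J\xi^2$ is $C$-Lipschitz. So (F1) and (F3) give $\mathbb E[J\xi^2\mathbf 1\{|s|\le t\}]\ge ct$ for small $t$. Subtracting,
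$$ct-Ct^{3/2}\le\mathbb E[J\xi(\xi-m)\mathbf 1\{|s|\le t\}]\le A^2\|\xi-m\|_{L^2}.$$
Choose $t$ to be a sufficiently small constant. ∎

### B.2 Proof of Theorem 2

By enlarging $C_A$, we may assume $n$ is large. All $o(1)$ terms are uniform over $d$ and the instance.

**Retained bins are narrow.** By evenness, $Y_+$ and $Y_-$ share a distribution function $F$, and it is continuous. It maps the landmarks to $K$ independent uniform variables. With probability $1-o(1)$, two things hold.

- All uniform spacings are at most $3\log K/K\le3L^3/n$, by a union bound.
- The closure of the image of the retained bins contains $[2/L,1-2/L]$ and lies in $[1/(2L),1-1/(2L)]$, by binomial tail bounds.

The score $Y_+$ is $2A$-Lipschitz, so (F2) gives $\Phi^{-1}(F(y+t))\ge\Phi^{-1}(F(y))+ct$. On the retained range, $(\Phi^{-1})'\le CL$. Every retained bin therefore has length at most
$$h=CL^4/n.$$

Fix such landmarks. For $i>K$, let $Q_i$ be the box of pair $i$, and let $\mathcal G$ be generated by these boxes. The cycles and signs are $\mathcal G$-measurable. Given $\mathcal G$, the $X_i$ are independent, each distributed as $X$ conditioned on its box. The cycles share no edges, so the vectors $Z_\Gamma$ are also conditionally independent.

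**The matrix $T$ is large on $u^\perp$.** Let $\Sigma_Q$ be the covariance, given $Q$, of the projection of $X$ on $u^\perp$. Call $Q$ *good* if both its bins are retained and $\mathbb P(Q)\ge n^{-4}$.

There are at most $n^2$ boxes, so those that are not good have total probability at most $9/L$. For a good box, sub-Gaussian tails give $\|\Sigma_Q\|\le CL$.

The box is a function of $(s,e)$. Lemma 7, Cauchy–Schwarz, and (F1) therefore give, for unit $w\perp u$,
$$\mathbb E[w^\top\Sigma_{Q_i}w\,\mathbf 1\{Q_i\text{ good}\}]\ge\gamma-\sqrt{27/L}\ge\gamma/2 .$$
By (F4), the sum of $\Sigma_{Q_i}$ over pairs with good boxes is $\succeq(\gamma n/8)I$ with probability $1-o(1)$.

At most $2K$ of these pairs lie outside the cycles. They contribute norm at most $CKL=o(n)$. Hence, on $u^\perp$,
$$\mathbb E[T\mid\mathcal G]\succeq\sum_\Gamma\sum_{i\in\Gamma}\Sigma_{Q_i}\succeq\frac{\gamma n}{16}I .$$
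Now apply (F4) conditionally, using $\|Z_\Gamma\|^2\le CL^2d$. Except with further probability $d\exp(-cn/(dL^2))=o(1)$,
$$w^\top Tw\ge\frac{\gamma n}{32}\|w\|^2\qquad\text{for all }w\perp u.\tag{4}$$

**The vector $Tu$ is small.** Bin midpoints cancel around each cycle, so
$$u^\top Z_\Gamma=\sum_{i\in\Gamma}\omega_ir_i,\qquad|u^\top Z_\Gamma|\le CLh.$$
Thus $Tu=\sum_\Gamma Z_\Gamma(u^\top Z_\Gamma)$ has at most $n$ conditionally independent terms, each of norm at most $CL^2h\sqrt d$. It follows that
$$\mathbb E\|Tu-\mathbb E[Tu\mid\mathcal G]\|\le CL^2h\sqrt{nd}.$$

The conditional mean of one term is
$$\sum_{i\in\Gamma}\mathbb E[X_ir_i\mid Q_i]+\sum_{\substack{i,j\in\Gamma\\i\ne j}}\omega_i\omega_j\,\mathbb E[X_j\mid Q_j]\,\mathbb E[r_i\mid Q_i].$$
Its norm is at most
$$CL\sqrt d\sum_{i\in\Gamma}\big(\|\mathbb E[W_ir_i\mid Q_i]\|+|\mathbb E[r_i\mid Q_i]|\big).$$
Sum over cycles, extend the sum to all edges, and take expectations. Lemma 6 gives
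$$\mathbb E\|\mathbb E[Tu\mid\mathcal G]\|\le CL^4\sqrt d\,nh^{3/2}.$$
Substituting $h$ and applying Markov's inequality, with probability at least $19/20$,
$$\|Tu\|\le CL^{10}\sqrt{d/n}.\tag{5}$$

**The eigenvector is accurate.** The smallest eigenvalue satisfies $\lambda\le u^\top Tu\le CnL^2h^2\le\gamma n/64$. Write $\widehat u=\alpha u+w$ with $w\perp u$. Then $w^\top Tw+\alpha w^\top Tu=\lambda\|w\|^2$. By (4) and (5),
$$\|w\|\le\frac{64\|Tu\|}{\gamma n}\le\frac{C\sqrt d\,L^{10}}{n^{3/2}}=o(1).$$

Finally, $n^{-1}\sum_i\operatorname{sign}(s_i)X_i$ has mean $(\mathbb E|s|)u$, where $\mathbb E|s|\ge c$. Its mean squared deviation is at most $d/n=o(1)$. The sign rule therefore gives $\alpha>0$ with probability $1-o(1)$. The total failure probability is at most $1/20+o(1)\le1/10$. ∎

## C Proof of the Lower Bound

We first fix a small absolute constant $c_0$, and then a much smaller $c_1$. Put
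$$\rho=c_0/\sqrt n,\qquad\delta=c_1/\sqrt{n^3\log n}.$$

### C.1 A Regular Family

Let $q=\lfloor d/4\rfloor\ge2$ and $m=d-2q\ge4$. Split vectors into blocks $X=(X^{(0)},X^{(1)},X^{(2)})$ of sizes $m,q,q$. Every target $u$ will be supported on the first block. Let $p(X)\in\mathbb R^4$ list the absolute values of the first four coordinates.

Fix a smooth $\phi:\mathbb R^4\to[0,1]$ that is even in each coordinate, equals one on $[-\frac12,\frac12]^4$, and vanishes outside $[-\frac34,\frac34]^4$. For coefficients $\zeta_j\in[-1,1]$, define
$$e(X)=\frac{\|X^{(1)}\|^2}{\sqrt d}+\frac1n\sum_{j\in\mathbb Z_{\ge0}^4}\zeta_j\,\phi\big(p(X)/\rho-j\big).$$
This function is smooth, and changing the sign of any coordinate leaves it unchanged. It arises from $g=u$ and
$$E(x)=\frac a{\sqrt d}\Big(\frac{\|x\|}a\Big)^4e\Big(\frac{\sqrt d\,x}{\|x\|}\Big),\qquad E(0)=0.$$

**Regularity.** The quadratic term satisfies (R1) by Appendix A.1. At most 16 bumps overlap at any point. The bump term therefore has Euclidean gradient of norm at most $C/(c_0\sqrt n)$. Its Euclidean Hessian has rank at most four and norm at most $C/c_0^2$. Since $n\ge d$, its spherical Hessian and Laplacian are bounded too. This gives (R1).

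In (1), choose $\nu$ in the plane spanned by the last two block components of $W$, orthogonal to $W$. The bumps have zero derivative along $\nu$. With $R^2=\|W^{(1)}\|^2+\|W^{(2)}\|^2$, we have
$$|\langle\nu,\nabla e\rangle|=2\|W^{(1)}\|\|W^{(2)}\|/R,\qquad\|\nabla s\|\ge R.$$
Thus $\sqrt J\ge2\|W^{(1)}\|\|W^{(2)}\|$. Writing $G_q$ for a standard Gaussian vector in $\mathbb R^q$, we obtain
$$\mathbb E[J\mid s=0]\ge\frac{4q^2}{d^2-1},\qquad\mathbb EJ^{-1/2}\le\frac{d-2}2\big(\mathbb E\|G_q\|^{-1}\big)^2\le C.$$
These give (R2) and, by Markov's inequality, (R3). Every instance in the family is therefore $A_0$-regular for an absolute $A_0$.

**Score densities.** Given $X^{(0)}$, each score is a constant plus $\sqrt d\,R^2$ times a $\operatorname{Beta}(q/2,q/2)$ variable. That variable has density at most $C\sqrt q$. Each score thus has density at most
$$C\,\mathbb ER^{-2}=C\frac{d-2}{2q-2}\le C,$$
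uniformly in $u$ and $\zeta$.

### C.2 Reduction to One Pair

Draw the $\zeta_j$ independently and uniformly from $[-1,1]$. For independent uniform signs $\theta_2,\dots,\theta_m$, let
$$u=\big(\sqrt{1-(m-1)\delta^2},\ \delta\theta_2,\dots,\delta\theta_m,\ 0,\dots,0\big).$$
Fix $l\in\{2,\dots,m\}$ and all signs except $\theta_l$. Let $P_\pm$ be the joint laws of the design and ranking when $\theta_l=\pm1$, averaged over $\zeta$. Write $\mathrm{Hel}^2(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2\le2$. We will show that
$$\mathrm{Hel}^2(P_+,P_-)\le1/100.\tag{6}$$

Write $s_i=s_i^0+\theta_l\sigma_i\delta|X_{il}|$, where $\sigma_i=\operatorname{sign}X_{il}$. Let $\mathcal F$ record the whole design except these signs. The $\sigma_i$ are independent uniform signs, independent of $\mathcal F$.

Define the $\mathcal F$-measurable event
$$\mathcal E=\{\|p(X_i)-p(X_k)\|_\infty>2\rho\text{ for all }i\ne k\}\cap\{|s_i^0|\ge c_0/n\text{ for all }i\}.$$
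Both $p(X_i)$ and $s_i^0$ have densities bounded by absolute constants. Hence
$$\mathbb P(\mathcal E^c)\le C(n^2\rho^4+c_0)\le1/400$$
for small $c_0$. From now on, constants may depend on $c_0$.

Given the design, let $\Lambda_\sigma$ be the law of the ranking under $\theta_l=1$. Offsets do not depend on $\sigma$, so the law under $\theta_l=-1$ is $\Lambda_{-\sigma}$.

For a Hilbert-valued function $\Psi$ on $\{\pm1\}^n$, Enflo's inequality states that
$$\mathbb E\|\Psi(\sigma)-\Psi(-\sigma)\|^2\le\sum_i\mathbb E\|\Psi(\sigma)-\Psi(\sigma^i)\|^2,$$
where $\sigma^i$ has its $i$th sign flipped. Indeed, a Walsh coefficient of degree $k$ has weight $4\cdot\mathbf 1\{k\text{ odd}\}$ on the left and $4k$ on the right. Taking $\Psi=\sqrt{\Lambda_\sigma}$ conditionally on $\mathcal F$ gives
$$\mathrm{Hel}^2(P_+,P_-)\le\frac1{200}+\sum_i\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{Hel}^2(\Lambda_\sigma,\Lambda_{\sigma^i})\big].\tag{7}$$

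### C.3 The Information in One Pair

Fix $i$, and let $j(i)$ be a lattice point nearest to $p(X_i)/\rho$. Its bump equals one at $X_i$. On $\mathcal E$, it vanishes at every other query.

By joint convexity of $\mathrm{Hel}^2$, we may condition on all coefficients except $\zeta_{j(i)}$. The other $2n-2$ scores then form a fixed set $\mathcal T$, and $e_i$ is uniform on a window of length $2/n$.

Flipping $\sigma_i$ moves $s_i$ between the ends of an interval $[x_1,x_2]$ of length $\lambda=2\delta|X_{il}|$. Since $\delta\sqrt d\le c_0/(2n)$, every $x$ in this interval satisfies $|x|\ge c_0/(2n)$. In particular, the order within pair $i$ does not change.

When $s_i=x$, the ranking is determined by the two gaps of $\mathcal T$ that contain $e_i+x$ and $e_i-x$. For each such pair of gaps $Q$, the corresponding offsets form an interval in the window. Call its length $\ell_Q(x)$. The ends of this interval are *breakpoints* from three families:
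$$\mathcal T-x,\qquad\mathcal T+x,\qquad\text{the two ends of the window}.$$
The function $\ell_Q$ is piecewise linear and 2-Lipschitz. For almost every $x$, its derivative is zero unless $\ell_Q(x)>0$ and the two ends belong to different families.

Put $\ell_1=\ell_Q(x_1)$ and $\ell_2=\ell_Q(x_2)$. Then $|\ell_1-\ell_2|\le\min(2\lambda,\ell_1+\ell_2)$ and $\ell_Q(x)\le\ell_1+\ell_2+2\lambda$. Consequently,
$$|\ell_1-\ell_2|\,(\ell_Q(x)+\lambda)\le5\lambda(\ell_1+\ell_2)$$
throughout $[x_1,x_2]$. With $0/0=0$, it follows that
$$\big(\sqrt{\ell_1}-\sqrt{\ell_2}\big)^2\le\frac{(\ell_1-\ell_2)^2}{\ell_1+\ell_2}\le5\lambda\int_{x_1}^{x_2}\frac{|\ell_Q'(x)|}{\ell_Q(x)+\lambda}\,dx.$$
The probability of $Q$ is $n\ell_Q/2$. The conditional squared Hellinger distance is therefore at most
$$5n\lambda\int_{x_1}^{x_2}U(x)\,dx,\qquad U(x)=\sum_{\{z,z'\}}\frac1{|z-z'|+\lambda}.\tag{8}$$
The sum runs over pairs of breakpoints in the closed window that belong to different families.

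We now average (8) over the other queries. Define $\mathcal T$ with $\zeta_{j(i)}$ set to zero, which changes nothing on $\mathcal E$. Then drop all conditions in $\mathcal E$ except $|s_i^0|\ge c_0/n$.

Given $X_i$ and $\zeta$, the window is fixed and the other queries are independent. Each of their scores, and each projection $s_k$, has bounded density. Put $\kappa=\log(3+1/(n\lambda))$, so that
$$\int_{-2/n}^{2/n}\frac{dy}{|y|+\lambda}\le C\kappa.$$
There are four kinds of terms in $\mathbb EU(x)$.

1. *Breakpoints from different query pairs.* There are $O(n^2)$ terms. The first breakpoint lies in the window with probability $O(1/n)$, and integrating the second gives $O(\kappa)$. The total is $O(n\kappa)$.
2. *One breakpoint is an end of the window.* There are $O(n)$ terms, each with mean $O(\kappa)$.
3. *Breakpoints from the two scores of one pair $k$.* Their distance is $2|x\pm s_k|$. Again there are $O(n)$ terms, each with mean $O(\kappa)$.
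4. *Breakpoints from the same score.* Their distance is $2|x|\ge c_0/n$, and the expected number of such terms is $O(1)$. The total is $O(n)$.

Thus $\mathbb EU(x)\le Cn\kappa$. Each summand of (7) is then at most
$$Cn^2\,\mathbb E[\lambda^2\kappa]\le Cn^2\delta^2\log\big(3+1/(n\delta)\big),$$
where we used $y^2\log(1+1/|y|)\le|y|$. Their sum is at most
$$Cc_1^2\,\frac{\log(3+\sqrt{n\log n}/c_1)}{\log n}\le\frac1{200}$$
for small $c_1$. This proves (6).

### C.4 Proof of Theorem 3

By (6), the total variation distance between $P_+$ and $P_-$ is at most $1/10$. Every decoder therefore has $\mathbb P(\theta_l\widetilde u_l\le0)\ge0.45$ for each $l$.

The fraction of indices with $\theta_l\widetilde u_l\le0$ has mean at least $0.45$. It is thus at least $1/10$ with probability at least $0.35/0.9>1/3$. On that event,
$$\operatorname{angle}(\widetilde u,u)\ge\|\widetilde u-u\|\ge\delta\sqrt{(m-1)/10}\ge c\sqrt{d/(n^3\log n)}.$$
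This probability is an average over $(\theta,\zeta)$, so the bound holds for some fixed instance.

For the second claim we use the reflection argument of Pan et al. (2026, Appendix C). Take $\zeta=0$ and draw $u$ uniformly from the unit sphere of the first block. The ranking depends on $u$ only through its projection on the span of the $X_i^{(0)}$.

Suppose $n\le m/10$. By Markov's inequality, this projection has squared norm at most $1/2$ with probability at least $4/5$. Negating the remaining component then gives an equally likely target with the same ranking, at angle at least $\pi/2$. The success probability is at most $1/5+2/5<3/4$. ∎

## D The Width of the Full Cell

### D.1 Proof of Theorem 4

Suppose $v\in\mathcal B(u,\eta/(2\sqrt d))$ lies outside $\mathcal C$. Then $|(v-u)^\top X_i|\le\eta/2$ for every $i$, and some directed cycle has negative weight at $v$. Choose one with the fewest edges, say $k$. It visits distinct pairs $i_1,\dots,i_k$.

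This cycle enters and leaves each pair through opposite endpoints. Otherwise, for $k\ge2$, transitivity would merge two consecutive edges without changing the weight. For $k=1$, the weight would be zero.

Let $\sigma_j$ be the sign of the endpoint through which the cycle leaves $i_j$. Its weight is $2\sum_j\sigma_jv^\top X_{i_j}$. Replacing $v$ by $u$ changes this weight by at most $k\eta$ and turns it into a sum of nonnegative score gaps. With cyclic indices,
$$\sum_{j=1}^k\big|Y_{i_j,\sigma_j}-Y_{i_{j+1},-\sigma_{j+1}}\big|\le k\eta.\tag{9}$$
This event does not involve $v$. For $k=1$ it says that $2|s_i|\le\eta$ for some $i$, which has probability at most $Cn\eta$.

Now let $k\ge2$. The Laplace kernel is positive definite, so $\exp(-|y-y'|/\eta)=\langle\varphi_y,\varphi_{y'}\rangle$ for unit vectors $\varphi_y$ in a Hilbert space. The operator $\mathcal M=\mathbb E[\varphi_{Y_-}\varphi_{Y_+}^*]$ has squared Hilbert–Schmidt norm $\chi(\eta)$.

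By evenness, $(Y_+,Y_-)$ and $(Y_-,Y_+)$ have the same law. For fixed distinct indices and signs, Markov's inequality and independence bound the probability of (9) by
$$3^k\,\mathbb E\prod_{j=1}^k\langle\varphi_{Y_{j,+}},\varphi_{Y_{j+1,-}}\rangle=3^k\operatorname{tr}\mathcal M^k\le3^k\chi(\eta)^{k/2}.$$
There are at most $(2n)^k$ choices of indices and signs. The total failure probability is at most
$$Cn\eta+\sum_{k\ge2}\big(6n\sqrt{\chi(\eta)}\big)^k,$$
which is at most $1/10$ for small $c$. ∎

### D.2 Proof of Corollary 5

By Proposition 1(ii), Theorem 2 applies, and Theorem 4 applies with $\eta=c/(n\log^{3/2}n)$.

For the outer cap we use Pan et al. (2026, Appendix B.3.3). For every even nuisance, $\mathcal C_{\rm mirror}\subseteq\mathcal B(u,\varepsilon)$ with probability at least $1-\delta$ whenever
$$n\ge C\varepsilon^{-1}\big[d\log(C\sqrt d/\varepsilon)+\log(C/\delta)\big].$$
Take $\delta=1/20$ and $\varepsilon=C_d\log n/n$. The three failure probabilities sum to at most $1/4$. ∎
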